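\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,float}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\al}{\alpha}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ri}{ri}

\begin{document}
\title{A short proof of asymptotic normality and efficiency of distributed dual averaging under linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Chen and Liu showed that, when agents on a random network minimize a sum of convex expectations over a polyhedron by dual averaging, the estimate of each agent is asymptotically normal and its time average is asymptotically efficient. We give a short, self-contained proof of both theorems. The active constraints are identified from the variational inequality of the projection. One pathwise inequality then places every agent within the order of the step-size of a linear recursion, and both limit theorems are read off from that recursion. No preliminary convergence rate, localized moment bound or central limit theorem for stochastic approximation is used. The proof also needs fewer hypotheses: the step-size exponent may lie in $(1/2,1)$ instead of $(2/3,1)$, second moments suffice, and the noise covariance is not assumed continuous.
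\end{abstract}

\noindent\textbf{Key words.} distributed stochastic optimization, dual averaging, active set identification, asymptotic normality, asymptotic efficiency

\section{Introduction}

In distributed stochastic optimization, several agents minimize the sum of their objective functions, while each of them observes only noisy gradients of its own term and talks only to its neighbors. Algorithms for this task go back to \cite{tba}. When the agents share a constraint set, two standard choices are the projected stochastic gradient method \cite{rnv} and the distributed version \cite{daw} of Nesterov's dual averaging method \cite{nesterov}.

The fluctuations of such algorithms are described by central limit theorems. For centralized stochastic approximation, see \cite{chung,fabian} for the last iterate, \cite{pj} for the time average, and \cite{fort} for a general treatment of both. Unconstrained distributed algorithms are analyzed in \cite{bfh,lcf}. Under constraints, dual averaging has the advantage that it identifies the constraints active at the solution \cite{lw,dr}. Duchi and Ruan \cite{dr} used this to prove that the centralized method is asymptotically efficient on a polyhedron. The centralized projected gradient method was later treated in \cite{ddj}.

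For distributed dual averaging (DDA) on a polyhedron, asymptotic normality and asymptotic efficiency are due to Zhao, Chen and Liu \cite[Theorems 3 and 4]{zcl}, whose proof is the only one we know. After establishing convergence, they identify the active set by the argument of \cite{dr} and derive an error recursion involving Lagrange multipliers. They then estimate its quadratic remainder twice. For the last iterate, they prove an almost sure rate \cite[Theorem 2]{zcl} and apply a central limit theorem from \cite{chen}. For the average, they prove a localized second moment bound \cite[Lemma 5]{zcl}, using the growth estimate of \cite{wright}, and apply an averaging theorem from \cite{dr}.

This paper proves the same two theorems directly. It differs from \cite{zcl} in three respects.
\begin{itemize}
\item[(a)] Neither estimate of the remainder is needed. We compare the algorithm with a linear recursion driven by the same noise. The noise cancels in the difference, and the quadratic remainder is bounded by the square of the \emph{linear} process plus a term that the contraction absorbs. The resulting scalar inequality serves both limit theorems (Theorem \ref{thm:lin}).
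\item[(b)] Multipliers, growth estimates and perturbation theory are not used. Near the solution the polyhedron is a cone, so the residual of the projection lies in the normal cone and is orthogonal to the error. This fact gives both convergence and identification (Theorem \ref{thm:conv}).
\item[(c)] Three hypotheses of \cite{zcl} become unnecessary: a step-size exponent above $2/3$, moments of order $p>2$, and continuity of the noise covariance. The first came from the use of the almost sure rate. We obtain the range $(1/2,1)$ known in the centralized and unconstrained cases \cite{dr,bfh}.
\end{itemize}

Several ingredients are borrowed, although we prove them here. The consensus bound is of the type found in \cite{bfh}. The Lyapunov function is that of \cite{nesterov,zhou,zcl}. The drift of the dual variable into the normal cone is the mechanism of \cite{lw,dr} and, for sharp minima, of \cite{zhou}. Comparison with a linear recursion and summation by parts are classical in the theory of averaging \cite{pj,fort}. The closest precedent for Theorem \ref{thm:lin} is Fort \cite{fort}, who, for interior solutions, splits the error in the same way and bounds errors by an almost surely finite factor times a sequence that is small in mean. Our contribution is the short route through these ideas. Beyond textbook facts, we quote only the Robbins--Siegmund theorem and the scalar martingale central limit theorem.

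Section \ref{sec:problem} describes the problem and the algorithm. Section \ref{sec:as} proves convergence, identification and the linear approximation, and Section \ref{sec:clt} deduces the two limit theorems. The appendix contains the proofs of the lemmas and the statements of the quoted results.

\medskip
\textbf{Notations and basic definitions}: We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $A^\dag$ for the Moore--Penrose inverse, $\mathbf 1$ for the all-ones vector and $\ri$ for the relative interior. The normal cone of a closed convex set $\X$ at $x$ is $\N_\X(x)=\{v:\langle v,x'-x\rangle\le0\ \forall x'\in\X\}$. The projection $P_\X$ onto $\X$ is nonexpansive, and $x=P_\X(z)$ satisfies
\begin{equation}\label{eq:vi}
\langle z-x,x'-x\rangle\le 0\qquad\forall x'\in\X.
\end{equation}

\section{Distributed optimization problem and dual averaging method}\label{sec:problem}

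A network of $m$ agents is to solve
\begin{equation}\label{eq:problem}
\min\ f(x)=\sum_{j=1}^m f_j(x)\quad\text{s.t.}\quad x\in\X=\{x\in\R^d:Bx\le b,\ Cx\le c\},
\end{equation}
where $f_j(x)=\E[F_j(x;\xi_j)]$. Let $x^*$ be a solution, with the constraints split so that $Bx^*=b$ and $Cx^*<c$. Let $P_B$ be the orthogonal projection onto $\Y=\{u:Bu=0\}$. The limit theorems of \cite{zcl} concern the regularizer $\frac12\|x\|^2$, for which the method is as follows.

\begin{algorithm}[H]
\caption{Distributed dual averaging}\label{alg}
Start from possibly random vectors $z_{1,0},\dots,z_{m,0}\in\R^d$. At time $k\ge1$, given a weight matrix $A_k$ and a step-size $\al_k$, agent $j$ draws a new sample $\xi_{j,k}$ and computes
\[
x_{j,k}=P_\X(z_{j,k-1}),\qquad
z_{j,k}=\sum_{i=1}^m[A_k]_{ji}z_{i,k-1}-\al_k\nabla F_j(x_{j,k};\xi_{j,k}).
\]
\end{algorithm}

Let $\F_k$ be generated by the initial values and by all $A_t$ and $\xi_{j,t}$ with $t<k$. Then $z_{j,k-1}$ and $x_{j,k}$ are $\F_k$-measurable.

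\section{Almost sure convergence and linear approximation}\label{sec:as}

We first show that the algorithm converges and eventually moves inside $x^*+\Y$. We then compare it with a linear recursion on $\Y$.

\subsection{Almost sure convergence and active set identification}

\begin{ass}[\textbf{objective function}]\label{ass:f}
(i) Each $F_j(\cdot;\xi_j)$ is convex and differentiable on $\X$. There $\|\nabla F_j(x;\xi_j)\|\le L_{0,j}(\xi_j)$ and $\nabla f_j(x)=\E[\nabla F_j(x;\xi_j)]$, with $\E[L_{0,j}(\xi_j)^2]\le L_0^2<\infty$.\\
(ii) Each $\nabla f_j$ is $L$-Lipschitz on $\X$, and for some $c_0,\epsilon>0$,
\begin{equation}\label{eq:taylor}
\|\nabla f(x)-\nabla f(x^*)-\nabla^2f(x^*)(x-x^*)\|\le c_0\|x-x^*\|^2\quad\text{if }x\in\X,\ \|x-x^*\|\le\epsilon.
\end{equation}
(iii) For some $\mu>0$, $u^T\nabla^2f(x^*)u\ge\mu\|u\|^2$ for all $u\in\Y$.
\end{ass}

\begin{ass}[\textbf{constraint qualification}]\label{ass:cq}
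$-\nabla f(x^*)\in\ri\N_\X(x^*)$.
\end{ass}

\begin{ass}[\textbf{weight matrices}]\label{ass:A}
Each $A_k$ is doubly stochastic and independent of $\F_k$, and $\|\E[A_k^TJA_k]\|\le\rho<1$, where $J=I_m-\mathbf 1\mathbf 1^T/m$.
\end{ass}

\begin{ass}[\textbf{step-size}]\label{ass:step}
$\al_k=ak^{-\al}$ with $a>0$ and $\al\in(1/2,1)$.
\end{ass}

\begin{ass}[\textbf{samples}]\label{ass:xi}
Conditionally on $\F_k$, the samples $\xi_{1,k},\dots,\xi_{m,k}$ are pairwise independent and $\xi_{j,k}$ has the law of $\xi_j$.
\end{ass}

These conditions hold in the setting of \cite[Theorems 3 and 4]{zcl}; they correspond, in order, to Assumptions 6, 7, 8, 9 and 4 there.\footnote{In \cite{zcl}, $F_j(\cdot;\xi_j)$ is assumed $L_{0,j}(\xi_j)$-Lipschitz on $\X$, and this is used in the form of Assumption \ref{ass:f}(i). Nothing is lost, even if $\X$ has empty interior. The Lipschitz condition bounds derivatives in feasible directions and lets one take them under the expectation. A polyhedron has finitely many cones of feasible directions, each spanning the subspace parallel to its affine hull. So the component of the gradient in that subspace is at most a constant times $L_{0,j}$. The other component affects neither $x_{j,k}$ nor the limit laws, and is removed by composing $F_j$ with the projection onto the affine hull.}

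We make two normalizations. First, since $A_k\mathbf 1=\mathbf 1$, the algorithm commutes with translations. We therefore take
\[
x^*=0,\qquad\text{so that } b=0,\ c>0,
\]
and write $\N=\N_\X(0)$. Second, we take the $z_{j,0}$ to be bounded. This costs nothing for almost sure statements or limit laws: resetting the initial values to $0$ on $\{\max_j\|z_{j,0}\|>n\}$ changes the trajectory with a probability that vanishes as $n\to\infty$.

Define
\[
\bar z_k=\frac1m\sum_{j=1}^m z_{j,k},\qquad \bar x_k=P_\X(\bar z_{k-1}),\qquad D_k=\Big(\sum_{j=1}^m\|z_{j,k-1}-\bar z_{k-1}\|^2\Big)^{1/2},
\]
so that $\|x_{j,k}-\bar x_k\|\le D_k$. Since $\mathbf 1^TA_k=\mathbf 1^T$,
\begin{equation}\label{eq:zbar}
\bar z_k=\bar z_{k-1}-\al_k(g_k+\bar s_k),\qquad g_k=\frac1m\sum_{j=1}^m\nabla f_j(x_{j,k}),\qquad \bar s_k=\frac1m\sum_{j=1}^m\nabla F_j(x_{j,k};\xi_{j,k})-g_k.
\end{equation}
Assumptions \ref{ass:f}(i) and \ref{ass:xi} give
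\begin{equation}\label{eq:noise}
\E[\bar s_k|\F_k]=0,\qquad \E[\|\bar s_k\|^2|\F_k]\le\E[\|g_k+\bar s_k\|^2|\F_k]\le L_0^2.
\end{equation}

\begin{lem}\label{lem:cons}
Under Assumptions \ref{ass:f}--\ref{ass:xi}, $\E[D_k^2]=O(\al_k^2)$. In particular, $\sum_k(D_k^2+\al_kD_k)<\infty$ a.s.
\end{lem}
See Appendix \ref{app:cons} for the proof. Next, fix $r>0$ such that $Cx<c$ whenever $\|x\|\le2r$. Within this ball, $\X$ coincides with the cone $\{x:Bx\le0\}$.

\begin{lem}\label{lem:geo}
Under Assumptions \ref{ass:f} and \ref{ass:cq}, the following hold.
\begin{itemize}
\item[\rm(i)] If $x=P_\X(z)$ and $\|x\|\le r$, then $\langle z-x,x\rangle=0$, $z-x\in\N$ and $P_Bz=P_Bx$.
\item[\rm(ii)] If $x\in\X$ is orthogonal to some $v\in\ri\N$, then $x\in\Y$.
\item[\rm(iii)] The point $x^*=0$ is the only solution of \eqref{eq:problem}.
\end{itemize}
\end{lem}
Part (i) is a local form of Moreau's decomposition \cite{moreau}, and (ii) is the usual description of an exposed face, cf.\ \cite{bm}. Appendix \ref{app:geo} gives the proof.

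\begin{thm}\label{thm:conv}
Under Assumptions \ref{ass:f}--\ref{ass:xi}, almost surely $\bar x_k$ and all $x_{j,k}$ converge to $x^*=0$, and
\begin{equation}\label{eq:ident}
\bar x_k=P_B\bar z_{k-1}\quad\text{for all large }k.
\end{equation}
\end{thm}

\begin{proof}
Let $R(z)=\max_{x'\in\X}\{\langle z,x'\rangle-\frac12\|x'\|^2\}$. The maximum is attained at $x=P_\X(z)$, and \eqref{eq:vi} says that $\langle z,x'\rangle-\frac12\|x'\|^2\le R(z)-\frac12\|x'-x\|^2$ for $x'\in\X$. Taking $x'=0$, or adding $\langle u,x'\rangle$ and maximizing over $x'$, we get
\begin{equation}\label{eq:R}
R(z)\ge\tfrac12\|x\|^2,\qquad R(z+u)\le R(z)+\langle u,x\rangle+\tfrac12\|u\|^2.
\end{equation}
By Lemma \ref{lem:geo}(i), the first inequality is an equality when $\|x\|\le r$.

Since $f_j$ is convex and $L_0$-Lipschitz,
\[
\langle\nabla f_j(x_{j,k}),\bar x_k\rangle\ge f_j(x_{j,k})-f_j(0)-L_0D_k\ge f_j(\bar x_k)-f_j(0)-2L_0D_k.
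\]
Hence, by \eqref{eq:zbar}, \eqref{eq:noise} and \eqref{eq:R}, the sequence $R_k=R(\bar z_{k-1})$ satisfies
\[
\E[R_{k+1}|\F_k]\le R_k-\frac{\al_k}m\big(f(\bar x_k)-f(0)\big)+2L_0\al_kD_k+\tfrac12L_0^2\al_k^2.
\]
By Lemma \ref{lem:cons} and the Robbins--Siegmund theorem (Lemma \ref{lem:rs}), almost surely $R_k$ converges and $\sum_k\al_k(f(\bar x_k)-f(0))<\infty$. Thus $\bar x_k$ is bounded and, as $\sum_k\al_k=\infty$, a subsequence converges to a solution, which is $0$ by Lemma \ref{lem:geo}(iii). Along it, eventually $R_k=\frac12\|\bar x_k\|^2\to0$. So the limit of $R_k$ is $0$, and $\bar x_k\to0$ by \eqref{eq:R}. Since $D_k\to0$, also $x_{j,k}\to0$.

Now $g_k\to\nabla f(0)/m$, while the $L^2$-bounded martingale $\sum_{t\le k}\al_t\bar s_t$ converges a.s. Summing \eqref{eq:zbar} therefore gives
\[
v_k:=\frac{\bar z_{k-1}-\bar x_k}{\al_1+\dots+\al_{k-1}}\longrightarrow-\frac1m\nabla f(0)\in\ri\N\quad\text{a.s.}
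\]
For large $k$, Lemma \ref{lem:geo}(i) shows that $v_k\in\N$ and $v_k\perp\bar x_k$. As $\ri\N$ is open in $\N$, eventually $v_k\in\ri\N$. Then $\bar x_k\in\Y$ by Lemma \ref{lem:geo}(ii), and $\bar x_k=P_B\bar x_k=P_B\bar z_{k-1}$ by Lemma \ref{lem:geo}(i).
\end{proof}

\subsection{Linear approximation}

Put $H=\frac1mP_B\nabla^2f(x^*)P_B$ and $\nu=\mu/m$. The symmetric matrix $H$ vanishes on $\Y^\perp$, and its eigenvalues on $\Y$ are at least $\nu$. So there is a deterministic $k_0$ such that
\begin{equation}\label{eq:contr}
\nu\al_k\le1\quad\text{and}\quad\|(I_d-\al_kH)u\|\le(1-\nu\al_k)\|u\|\qquad(u\in\Y,\ k\ge k_0).
\end{equation}
With $s_k=-P_B\bar s_k$, define a sequence in $\Y$ by
\begin{equation}\label{eq:y}
y_1=0,\qquad y_{k+1}=(I_d-\al_kH)y_k+\al_ks_k.
\end{equation}
For $k\ge k_0$, \eqref{eq:noise} and \eqref{eq:contr} give $\E\|y_{k+1}\|^2\le(1-\nu\al_k)\E\|y_k\|^2+L_0^2\al_k^2$. By Chung's lemma (Lemma \ref{lem:chung}),
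\begin{equation}\label{eq:y2}
\E\|y_k\|^2=O(\al_k).
\end{equation}
The next theorem is the main step.

\begin{thm}\label{thm:lin}
Under Assumptions \ref{ass:f}--\ref{ass:xi}, with bounded initial values, there are positive random variables $w_k$ with $\E[w_k]=O(\al_k)$ and an a.s.\ finite random variable $M$ such that, for all $j$ and $k$,
\begin{equation}\label{eq:lin}
\|x_{j,k}-x^*-y_k\|\le Mw_k+D_k.
\end{equation}
\end{thm}

\begin{proof}
Fix a sample path on which Theorem \ref{thm:conv} holds. Choose $K\ge k_0$ such that, for $k\ge K$, \eqref{eq:ident} holds and $\|\bar x_k\|\le\min\{\epsilon,\nu/(4c_0)\}$. For such $k$, applying $P_B$ to \eqref{eq:zbar} gives $\bar x_{k+1}=\bar x_k-\al_kP_Bg_k+\al_ks_k$. Hence $e_k=\bar x_k-y_k$ lies in $\Y$ and obeys a recursion with no noise term:
\[
e_{k+1}=(I_d-\al_kH)e_k-\al_k(P_Bg_k-H\bar x_k).
\]
We have $P_B\nabla f(0)=0$, because $0$ is a local minimizer of $f$ on $\Y$. Assumption \ref{ass:f}(ii) and the identity $\|\bar x_k\|^2=\|y_k\|^2+2\langle\bar x_k,e_k\rangle-\|e_k\|^2$ yield
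\[
\|P_Bg_k-H\bar x_k\|\le LD_k+c_0\|\bar x_k\|^2\le LD_k+c_0\|y_k\|^2+2c_0\|\bar x_k\|\|e_k\|.
\]
The last term is at most $\frac\nu2\|e_k\|$. By \eqref{eq:contr},
\begin{equation}\label{eq:e}
\|e_{k+1}\|\le\big(1-\tfrac\nu2\al_k\big)\|e_k\|+\al_k\big(LD_k+c_0\|y_k\|^2\big)\qquad(k\ge K).
\end{equation}

The time $K$ is random, so we run the same recursion from the deterministic time $k_0$. Set $w_k=1$ for $k\le k_0$ and
\begin{equation}\label{eq:w}
w_{k+1}=\big(1-\tfrac\nu2\al_k\big)w_k+\al_k\big(LD_k+c_0\|y_k\|^2\big)\qquad(k\ge k_0).
\end{equation}
Then $w_k>0$. The last term of \eqref{eq:w} has mean $O(\al_k^2)$ by Lemma \ref{lem:cons} and \eqref{eq:y2}, so $\E[w_k]=O(\al_k)$ by Lemma \ref{lem:chung}.

For any $M\ge1$ and $k\ge K$, \eqref{eq:e} and \eqref{eq:w} show that $\|e_k\|\le Mw_k$ implies $\|e_{k+1}\|\le Mw_{k+1}$. Therefore $M:=\max\{1,\sup_k\|e_k\|/w_k\}$ equals $\max\{1,\max_{k\le K}\|e_k\|/w_k\}$, which is finite. Since $\|x_{j,k}-\bar x_k\|\le D_k$, \eqref{eq:lin} follows.
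\end{proof}

\begin{rem}
The almost sure rate of \cite[Theorem 2]{zcl} is not needed below, but it follows quickly. For $k\ge k_0$, the sequence $u_k=\|y_k\|^2+w_k$ satisfies $\E[u_{k+1}|\F_k]\le(1-\frac\nu2\al_k)u_k+\beta_k$, with $\beta_k\ge0$ adapted and $\E[\beta_k]=O(\al_k^2)$. Let $0<\gamma<2\al-1$. Then $(k+1)^\gamma(1-\frac\nu2\al_k)\le k^\gamma$ for large $k$, and $\sum_k(k+1)^\gamma(\beta_k+D_k^2)<\infty$ a.s. By Lemma \ref{lem:rs}, $k^\gamma u_k$ is a.s.\ bounded, so $\bar x_k-x^*$ and $x_{j,k}-x^*$ are $O(k^{-\gamma/2})$. They are thus $o(\al_k^\delta)$ a.s.\ for every $\delta<1-1/(2\al)$.
\end{rem}

Theorem 1 of \cite{zcl} proves convergence for more general sets, regularizers and weights than its limit theorems allow. We neither use nor reprove that extra generality.

\section{Asymptotic normality and asymptotic efficiency}\label{sec:clt}

By Theorem \ref{thm:lin}, it remains to study the linear recursion \eqref{eq:y}. Write
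\[
\bar\Sigma=\frac1{m^2}\sum_{j=1}^m\Cov(\nabla F_j(x^*;\xi_j)),\qquad\Gamma=P_B\bar\Sigma P_B,\qquad\Gamma_k=\E[s_ks_k^T|\F_k].
\]
The following lemma, proved in Appendix \ref{app:noise}, collects what we need about the noise.

\begin{lem}\label{lem:noise}
Under Assumptions \ref{ass:f}--\ref{ass:xi}, the following hold.
\begin{itemize}
\item[\rm(i)] $\Gamma_k\to\Gamma$ a.s.
\item[\rm(ii)] Let $S$ and $T_{k,t}$, $1\le t\le k$, be deterministic matrices such that $\sum_t\|T_{k,t}\|^2$ is bounded, $\max_t\|T_{k,t}\|\to0$, and $\sum_tT_{k,t}\Gamma_tT_{k,t}^T\to S$ a.s. Then $\sum_tT_{k,t}s_t\xrightarrow{d}N(0,S)$.
\end{itemize}
\end{lem}

\begin{thm}\label{thm:normal}
Under Assumptions \ref{ass:f}--\ref{ass:xi}, for every agent $j$,
\[
\frac{x_{j,k}-x^*}{\sqrt{\al_k}}\xrightarrow{d}N(0,\Sigma),\qquad\Sigma=\int_0^\infty e^{-Ht}P_B\bar\Sigma P_Be^{-Ht}\,\mathrm dt.
\]
\end{thm}

\begin{proof}
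Since $\E[w_k+D_k]=O(\al_k)$ and $M<\infty$ a.s., \eqref{eq:lin} shows that $(x_{j,k}-x^*-y_k)/\sqrt{\al_k}\to0$ in probability. Solving \eqref{eq:y} gives
\[
y_k=\sum_{t<k}W_{k,t}s_t,\qquad W_{k,t}=\al_t\Big(\prod_{t<l<k}(I_d-\al_lH)\Big)P_B.
\]
We apply Lemma \ref{lem:noise}(ii) with $T_{k,t}=W_{k,t}/\sqrt{\al_k}$ for $t<k$ and $T_{k,k}=0$.

For $q\in\{2,3\}$ and $k\ge k_0$, the sum $\omega_k=\sum_{t<k}\|W_{k,t}\|^q$ satisfies $\omega_{k+1}\le(1-\nu\al_k)\omega_k+\al_k^q$ by \eqref{eq:contr}. Lemma \ref{lem:chung} gives $\omega_k=O(\al_k^{q-1})$. Thus $\sum_t\|T_{k,t}\|^2=O(1)$ and $\max_t\|T_{k,t}\|^3=O(\sqrt{\al_k})$.

Let $V_k=\sum_{t<k}W_{k,t}\Gamma_tW_{k,t}^T$. If $u,u'\in\Y$ are eigenvectors of $H$ with eigenvalues $h,h'$, then
\[
u^TV_{k+1}u'=(1-\al_kh)(1-\al_kh')\,u^TV_ku'+\al_k^2\,u^T\Gamma_ku'.
\]
By Lemma \ref{lem:noise}(i) and Lemma \ref{lem:chung}, applied on each sample path,
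\[
\frac{u^TV_ku'}{\al_k}\longrightarrow\frac{u^T\Gamma u'}{h+h'}=u^T\Sigma u'\quad\text{a.s.}
\]
Such eigenvectors span $\Y$, and the symmetric matrices $V_k$ and $\Sigma$ vanish on $\Y^\perp$. Hence $V_k/\al_k\to\Sigma$ a.s., and $y_k/\sqrt{\al_k}\xrightarrow{d}N(0,\Sigma)$.
\end{proof}

If the columns of $U_1$ form an orthonormal basis of $\Y$ and $G=U_1^THU_1$, then $e^{-Ht}P_B=U_1e^{-Gt}U_1^T$. So $\Sigma$ is the matrix written in block form in \cite[Theorem 3]{zcl}. We turn to the time average.

\begin{thm}\label{thm:eff}
Under Assumptions \ref{ass:f}--\ref{ass:xi}, for every agent $j$,
\[
\frac1{\sqrt k}\sum_{t=1}^k(x_{j,t}-x^*)\xrightarrow{d}N(0,\Sigma^*),\qquad\Sigma^*=H^\dag P_B\bar\Sigma P_BH^\dag.
\]
\end{thm}

\begin{proof}
We have $\sum_{t\le k}\E[w_t+D_t]=O(k^{1-\al})=o(\sqrt k)$. By \eqref{eq:lin}, we may therefore replace $x_{j,t}-x^*$ by $y_t$. Write \eqref{eq:y} as $Hy_t-s_t=(y_t-y_{t+1})/\al_t$ and sum by parts:
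\[
\sum_{t=1}^k(Hy_t-s_t)=\sum_{t=2}^k\Big(\frac1{\al_t}-\frac1{\al_{t-1}}\Big)y_t-\frac{y_{k+1}}{\al_k}.
\]
By \eqref{eq:y2}, the expected norm of the right-hand side is $O(\sum_{t\le k}t^{\al/2-1}+k^{\al/2})=o(\sqrt k)$. Since $H^\dag Hy_t=y_t$, it follows that $k^{-1/2}\sum_{t\le k}(y_t-H^\dag s_t)\to0$ in probability. Finally, $k^{-1}\sum_{t\le k}\Gamma_t\to\Gamma$ a.s., so Lemma \ref{lem:noise}(ii) applies with $T_{k,t}=H^\dag/\sqrt k$ and $S=\Sigma^*$.
\end{proof}

This is the conclusion of \cite[Theorem 4]{zcl}. It is called efficiency because $\Sigma^*$ is the covariance in the local minimax lower bound of \cite{dr} for the centralized problem.

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:cons}}\label{app:cons}
\begin{proof}
Let $Z_k$ and $G_k$ be the $m\times d$ matrices with rows $z_{j,k}^T$ and $\nabla F_j(x_{j,k};\xi_{j,k})^T$, so that $D_k=\|JZ_{k-1}\|_F$. Since $A_k\mathbf 1=\mathbf 1$, we have $JA_k=JA_kJ$, and hence
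\[
JZ_k=JA_k(JZ_{k-1})-\al_kJG_k.
\]
Assumption \ref{ass:A} gives $\E\|JA_k(JZ_{k-1})\|_F^2\le\rho\,\E[D_k^2]$. Also $\E\|JG_k\|_F^2\le mL_0^2$. By Minkowski's inequality, $u_k=(\E[D_k^2])^{1/2}/\al_k$ satisfies
\[
u_{k+1}\le\frac{\al_k}{\al_{k+1}}\big(\sqrt\rho\,u_k+\sqrt m\,L_0\big).
\]
As $\al_k/\al_{k+1}\to1$ and $\rho<1$, the sequence $u_k$ is bounded. The series in the lemma then has finite mean, because $\sum_k\al_k^2<\infty$.
\end{proof}

\section{Proof of Lemma \ref{lem:geo}}\label{app:geo}
\begin{proof}
(i) The points $0$ and $2x$ belong to $\X$. Using them in \eqref{eq:vi} gives $\langle z-x,x\rangle=0$, after which \eqref{eq:vi} reads $z-x\in\N$. The points $x\pm u$ with $u\in\Y$ and $\|u\|\le r$ also belong to $\X$, and they give $z-x\perp\Y$.

(ii) Let $n^T$ be a row of $B$, so that $n\in\N$. As $v$ is relatively interior to the cone $\N$, we have $v-tn\in\N$ for some $t>0$. Then $0\ge\langle v-tn,x\rangle=-t\langle n,x\rangle\ge0$. Thus $Bx=0$.

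(iii) If $x$ is a solution, then $f$ is constant on the segment $[0,x]$, so $\langle\nabla f(tx),x\rangle=0$ for $t\in[0,1]$. The case $t=0$, Assumption \ref{ass:cq} and (ii) give $x\in\Y$. By \eqref{eq:taylor}, $t\,x^T\nabla^2f(0)x=O(t^2)$ as $t\downarrow0$. Assumption \ref{ass:f}(iii) now forces $x=0$.
\end{proof}

\section{Proof of Lemma \ref{lem:noise}}\label{app:noise}
\begin{proof}
(i) Fix $j$ and a value of $\xi_j$, and write $F=F_j(\cdot;\xi_j)$. Let $u\in\Y$ be a unit vector and $0<t\le r$. For $x\in\X$ with $\|x\|\le r$ we have $x+tu\in\X$, so by convexity
\[
\limsup_{\X\ni x\to0}\langle\nabla F(x),u\rangle\le\lim_{\X\ni x\to0}\frac{F(x+tu)-F(x)}t=\frac{F(tu)-F(0)}t.
\]
Letting $t\downarrow0$, and doing the same for $-u$, shows that $P_B\nabla F$ is continuous at $0$ relative to $\X$. By dominated convergence, so is $Q_j(x)=\Cov(P_B\nabla F_j(x;\xi_j))$. Assumption \ref{ass:xi} gives $\Gamma_k=m^{-2}\sum_jQ_j(x_{j,k})$, which tends to $\Gamma$ a.s.\ by Theorem \ref{thm:conv}.

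(ii) We have $\|s_t\|\le L_0+\sum_jL_{0,j}(\xi_{j,t})$, where each summand is square integrable with a law that does not depend on $t$. So the variables $\|s_t\|^2$ are uniformly integrable. For a unit vector $\theta$, put $X_{k,t}=\theta^TT_{k,t}s_t$ and $\lambda_k=\max_t\|T_{k,t}\|$. For every $\eta>0$,
\[
\sum_t\E\big[X_{k,t}^21_{\{|X_{k,t}|>\eta\}}\big]\le\Big(\sum_t\|T_{k,t}\|^2\Big)\sup_t\E\big[\|s_t\|^21_{\{\lambda_k\|s_t\|>\eta\}}\big]\longrightarrow0.
\]
By hypothesis, $\sum_t\E[X_{k,t}^2|\F_t]\to\theta^TS\theta$ a.s. Lemma \ref{lem:mclt} and the Cram\'er--Wold device finish the proof.
\end{proof}

\section{Results on martingales and scalar recursions}

The first two lemmas are the results quoted from the literature.

\begin{lem}[\cite{rs}]\label{lem:rs}
Let $v_k,\beta_k,\phi_k$ be nonnegative and $\F_k$-measurable, with $\E[v_{k+1}|\F_k]\le v_k+\beta_k-\phi_k$ and $\sum_k\beta_k<\infty$ a.s. Then, almost surely, $v_k$ has a finite limit and $\sum_k\phi_k<\infty$.
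\end{lem}

\begin{lem}[{\cite[Corollary 3.1]{hh}}]\label{lem:mclt}
Let $X_{k,t}$, $1\le t\le k$, be real, square integrable and $\F_{t+1}$-measurable, with $\E[X_{k,t}|\F_t]=0$. Suppose that $\sum_t\E[X_{k,t}^2|\F_t]$ tends in probability to a constant $\sigma^2\ge0$, and that $\sum_t\E[X_{k,t}^21_{\{|X_{k,t}|>\eta\}}]\to0$ for every $\eta>0$. Then $\sum_tX_{k,t}\xrightarrow{d}N(0,\sigma^2)$.
\end{lem}

The last is a form of Chung's lemma \cite{chung}.

\begin{lem}\label{lem:chung}
Let Assumption \ref{ass:step} hold, and let $q>0$, $h_k\to h>0$ and $\beta_k\to\beta\in\R$. If real numbers $u_k$ satisfy
\[
u_{k+1}\le(1-h_k\al_k)u_k+\beta_k\al_k^{q+1}
\]
for large $k$, then $\limsup_k u_k/\al_k^q\le\beta/h$. If equality holds for large $k$, then $u_k/\al_k^q\to\beta/h$.
\end{lem}

\begin{proof}
Fix $\theta>\beta/h$ and put $v_k=u_k-\theta\al_k^q$. Since $\al_k^q-\al_{k+1}^q=O(\al_k^q/k)=o(\al_k^{q+1})$, for large $k$ we have
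\[
v_{k+1}\le(1-h_k\al_k)v_k+(\beta-h\theta+o(1))\al_k^{q+1}\le(1-h_k\al_k)v_k.
\]
Hence $\max\{v_k,0\}=O\big(\exp(-\frac h2\sum_{t<k}\al_t)\big)=o(\al_k^q)$, and $\limsup_k u_k/\al_k^q\le\theta$. In the case of equality, apply this also to $-u_k$.
\end{proof}

\end{document}
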